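\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Id}{Id}
\newenvironment{proof}{\noindent{\bf Proof.} }{\hfill$\Box$\par\medskip}

\title{Simultaneous extension of $n$-cyclically monotone operators with the optimal loss of order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} We strengthen the extension theorem of Bo\c{t} and Csetnek for $n$-cyclically monotone operators in reflexive Banach spaces from one new point to any number $k$ of new points. Cyclic monotonicity of order $(k+1)(n-2)+2$ suffices for adding the $k$ points so that the enlarged graph is $n$-cyclically monotone. This order is optimal for all $n\geq3$ and $k\geq1$, already in the plane, whereas adding the points one at a time requires exactly the order $2^k(n-2)+2$. We also give a necessary and sufficient condition for the extension, which for $k=1$ is the hypothesis of Bo\c{t} and Csetnek.

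\section{Introduction and preliminaries}

The starting point of this paper is a theorem of Bo\c{t} and Csetnek \cite[Theorem 4]{bc}. Let $X$ be a reflexive Banach space and $S:X\rightrightarrows X^*$ an $n$-cyclically monotone operator with nonempty graph. Assume that the conjugate of its Fitzpatrick function of order $n$ majorizes the duality pairing $p$, that is,
\begin{equation}\label{pleq}p\leq F_{S,n}^*.\end{equation}
If $B:X\to X^*$ is linear, continuous, monotone and strongly coercive, then for each $w^*\in X^*$ some point $(x,w^*-Bx)$, with $x$ in the closed convex hull of the domain of $S$, can be added to the graph without destroying $n$-cyclic monotonicity. The case of the identity on a Hilbert space is due to Bauschke and Wang \cite{bw}, who gave a convex-analytic treatment of Voisei's refinement \cite{voisei} of the Debrunner--Flor theorem \cite{df}.

For $n\geq3$ an assumption beyond $n$-cyclic monotonicity is needed. Indeed, there are maximal $3$-cyclically monotone operators that are not maximal monotone \cite{bbbrw,bw2}; see \cite{bueno} for further examples and \cite{voisei2} for characterizations of maximality. Cyclic monotonicity of order $2n-2$ is enough to guarantee \eqref{pleq}. We regard the resulting one-point statement as belonging to \cite{voisei,bw,bc} and claim no novelty for it. Each application of it roughly halves the order, so adding $k$ points in this way calls for the order $2^k(n-2)+2$. We know of no better bound in the literature.

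We show that the order
\begin{equation}\label{N}N(n,k):=(k+1)(n-2)+2\end{equation}
suffices when the $k$ points are chosen together, and that no smaller order does. We ask $B$ to be cyclically monotone of order $\min\{n,k+1\}$. This is plain monotonicity when $k=1$, it holds for every symmetric monotone $B$, and it can be dropped in finite dimensions. The main new ingredient is a bound on the lengths of the cycles in a Schur complement (Proposition \ref{schur}).

The two subsections below contain the matrix results we need and their connection with cyclic monotonicity. In Section 2 we prove the extension theorems and their optimality. Section 3 contains conclusions and an open question.

\subsection{Cycles and Schur complements}

Let $V$ be a finite set with associated unit vectors $e_v$, $v\in V$. A \emph{cycle} of length $\ell\geq2$ is a list $\gamma=(v_1,\dots,v_\ell)$ of distinct elements of $V$. Its \emph{arcs} are the pairs $(v_j,v_{j+1})$, where $v_{\ell+1}=v_1$. We put
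$$L_\gamma=\sum_{j=1}^{\ell}e_{v_j}(e_{v_j}-e_{v_{j+1}})^\top$$
and denote by $\cL_n(V)$ the set of nonnegative linear combinations of the matrices $L_\gamma$ with $\gamma$ of length at most $n$. Such matrices appear in the theory of centered Markov chains \cite{mathieu}.

A square matrix is \emph{Eulerian} if its off-diagonal entries are nonpositive and all its row and column sums vanish. The elements of $\cL_n(V)$ are Eulerian. Conversely,
\begin{equation}\label{decomp}L\mbox{ Eulerian},\ |V|\leq m\quad\Longrightarrow\quad L\in\cL_m(V).\end{equation}
Indeed, $L_{uv}<0$ implies $L_{vv}>0$, and hence $L_{vw}<0$ for some $w$. So a nonzero $L$ is negative on all arcs of some cycle $\gamma$. Subtracting a suitable positive multiple of $L_\gamma$ leaves an Eulerian matrix with fewer negative entries, and \eqref{decomp} follows by induction.

Let $V$ be the disjoint union of $O$ and $I$. If the block $L_{II}$ is invertible, the \emph{Schur complement} is
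$$L/I=L_{OO}-L_{OI}L_{II}^{-1}L_{IO},$$
with the convention $L/\emptyset=L$. It is well known that Schur complements of Eulerian matrices are Eulerian (see, for instance, \cite{cohen}). To control the lengths of their cycles we use the following consequence of the all minors matrix-tree theorem \cite{chaiken}, of which we include a direct proof. Here $\adj$ denotes the adjugate.

\begin{proposition}\label{tree}
Let $A$ be the square matrix whose $i$-th row is $g_ie_i^\top+\sum_{j\neq i}f_{ij}(e_i-e_j)^\top$. Then $\det A$ and the entries of $\adj A$ are polynomials with nonnegative coefficients in the variables $g_i$ and $f_{ij}$.
\end{proposition}

\begin{proof}
By multilinearity in the rows, each coefficient is the determinant, or an entry of the adjugate, of a matrix $\Id-\Pi$, where every row of $\Pi$ is zero or a unit vector. For $0\leq\tau<1$ the matrix $\Id-\tau\Pi$ has the entrywise nonnegative inverse $\sum_{m\geq0}\tau^m\Pi^m$. Its determinant does not vanish and equals $1$ at $\tau=0$, so it is positive. Its adjugate is therefore nonnegative as well. Now let $\tau\uparrow1$.
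\end{proof}

If $L$ is Eulerian, then $L_{II}$ has this form, with $f_{ij}=-L_{ij}\geq0$ and $g_i=-\sum_{v\in O}L_{iv}\geq0$. In particular, if $L_{II}$ is invertible, then $\det L_{II}>0$ and $L_{II}^{-1}$ is entrywise nonnegative.

\begin{proposition}\label{schur}
Let $n\geq2$, $|I|=k$ and $L\in\cL_n(O\cup I)$, with $L_{II}$ invertible. Then $L/I\in\cL_{N(n,k)}(O)$.
\end{proposition}

\begin{proof}
Introduce a variable $t_\gamma$ for each cycle of length at most $n$ in $V=O\cup I$, and put $L(t)=\sum_\gamma t_\gamma L_\gamma$. Expand the following polynomial matrix into monomials:
\begin{equation}\label{Q}
Q(t):=\det\big(L(t)_{II}\big)L(t)_{OO}-L(t)_{OI}\adj\big(L(t)_{II}\big)L(t)_{IO}=\sum_\alpha t^\alpha Q_\alpha .
\end{equation}
For some $t\geq0$ we have $L=L(t)$, and then $L/I=Q(t)/\det L_{II}$. It is thus enough to show that $Q_\alpha\in\cL_{N(n,k)}(O)$ for every $\alpha$.

We first check that $Q_\alpha$ is Eulerian. Let $\mathbf 1$ denote a vector of ones. From $L(t)_{OO}\mathbf 1=-L(t)_{OI}\mathbf 1$ and $L(t)_{IO}\mathbf 1=-L(t)_{II}\mathbf 1$ we get $Q(t)\mathbf 1=0$ for all $t$. In the same way $\mathbf 1^\top Q(t)=0$. Hence the row and column sums of $Q_\alpha$ vanish. The off-diagonal entries of $-L(t)$ are linear forms with nonnegative coefficients. By Proposition \ref{tree} and \eqref{Q}, the off-diagonal entries of $-Q(t)$ have nonnegative coefficients, as required.

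Now fix $\alpha$ and set $t_\gamma=0$ whenever $\alpha_\gamma=0$. This does not change $Q_\alpha$. Consider the undirected graph on $V$ whose edges are the arcs of the cycles with $\alpha_\gamma>0$. The matrices $L(t)$, $\adj(L(t)_{II})$ and $Q(t)$ are block diagonal with respect to its connected components, and so is $Q_\alpha$.

Let $U$ be a component on which the block of $Q_\alpha$ is nonzero, and let $j=|U\cap I|$. The corresponding block of $Q(t)$ equals
$$Q^U(t)\,\det\big(L(t)_{I\setminus U,\,I\setminus U}\big),$$
where $Q^U(t)$ is formed from $L(t)_{UU}$ as in \eqref{Q}, and empty determinants equal $1$. The first factor involves only the variables of cycles contained in $U$, and it is homogeneous of degree $j+1$. The second factor involves none of these variables. Consequently,
$$\sum_{\gamma\subseteq U}\alpha_\gamma=j+1.$$
Thus $U$ is the union of at most $j+1$ cycles of length at most $n$. By connectedness they can be ordered so that each one after the first meets an earlier one. It follows that $|U|\leq1+(j+1)(n-1)$, whence
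$$|U\cap O|\leq(j+1)(n-2)+2\leq N(n,k).$$
Applying \eqref{decomp} to each block of $Q_\alpha$ completes the proof.
\end{proof}

\subsection{$n$-cyclically monotone operators}

From now on $X$ is a real reflexive Banach space and $p=\langle\cdot,\cdot\rangle$ is the pairing on $X^*\times X$. The graph and the domain of $S:X\rightrightarrows X^*$ are denoted by $G(S)$ and $D(S)$, and $\cl\co$ stands for the closed convex hull. A linear continuous $B:X\to X^*$ is \emph{strongly coercive} if $\langle Bx,x\rangle/\|x\|\to+\infty$ as $\|x\|\to+\infty$.

For $n\geq2$, a set $G\subseteq X\times X^*$ is \emph{$n$-cyclically monotone}, or \emph{$n$-monotone} for short, if
\begin{equation}\label{cyc}\sum_{j=1}^n\langle s_j^*,s_j-s_{j+1}\rangle\geq0\end{equation}
whenever $(s_j,s_j^*)\in G$ for $j=1,\dots,n$ and $s_{n+1}=s_1$. An operator is $n$-monotone if its graph is. Since points may be repeated, $n$-monotonicity implies $m$-monotonicity for $2\leq m\leq n$. The \emph{Fitzpatrick function of order $n$} of $S$ (see \cite{bbbrw}) is
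\begin{equation}\label{fitz}
F_{S,n}(x,x^*)=\sup\Big\{\langle x^*,s_1\rangle+\sum_{j=1}^{n-2}\langle s_j^*,s_{j+1}-s_j\rangle+\langle s_{n-1}^*,x-s_{n-1}\rangle\Big\},
\end{equation}
the supremum being taken over $(s_j,s_j^*)\in G(S)$, $j=1,\dots,n-1$. Its Fenchel conjugate $F_{S,n}^*$ is defined on $X^*\times X$.

Matrices act on finite families of vectors in the usual way, and the pairing of two families is the sum of the pairings of their members. For a matrix $L$ and a family $z=(x_v,x_v^*)_{v\in V}$ in $X\times X^*$, in which repetitions are allowed, we put
$$E(L;z)=\langle x^*,Lx\rangle=\sum_{u,v\in V}L_{uv}\langle x_u^*,x_v\rangle.$$
Then $E(L_\gamma;z)$ is the sum in \eqref{cyc} taken along $\gamma$. A closed walk of $n$ steps splits into cycles of length at most $n$ and stationary steps. Therefore
\begin{equation}\label{crit}
\{(x_v,x_v^*):v\in V\}\mbox{ is $n$-monotone}\iff E(L;z)\geq0\ \ \forall L\in\cL_n(V).
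\end{equation}
Below, $O$ indexes the old points and $I$ the new ones. For families $\sigma=(s_v,s_v^*)_{v\in O}$ and $z=(x_i,x_i^*)_{i\in I}$ we write $E(L;\sigma,z)$ for the value of $E$ on the joint family.

\begin{proposition}\label{square}
Let $L$ be an Eulerian matrix on $O\cup I$, with $L_{II}$ invertible. Define the \emph{center} $(a_i,a_i^*)_{i\in I}$ of $\sigma$ by
$$L_{II}a+L_{IO}s=0,\qquad (L_{II})^\top a^*+(L_{OI})^\top s^*=0.$$
Then $a_i\in\co\{s_v:v\in O\}$ for all $i\in I$, and for every $z$
\begin{equation}\label{sq}E(L;\sigma,z)=E(L/I;\sigma)+\langle x^*-a^*,L_{II}(x-a)\rangle.\end{equation}
\end{proposition}

\begin{proof}
The matrix $-L_{II}^{-1}L_{IO}$ is nonnegative, and its row sums equal $1$ because $L_{II}\mathbf 1+L_{IO}\mathbf 1=0$. This gives the first assertion. The second follows by subtracting the identities
\begin{align*}
E(L;\sigma,z)&=\langle s^*,L_{OO}s\rangle-\langle a^*,L_{II}x\rangle-\langle x^*,L_{II}a\rangle+\langle x^*,L_{II}x\rangle,\\
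E(L/I;\sigma)&=\langle s^*,L_{OO}s\rangle-\langle a^*,L_{II}a\rangle.
\end{align*}
\end{proof}

Let $I$ be a set of $k\geq1$ indices. We say that $S$ has \emph{property $(P_{n,k})$} if
$$E(L/I;\sigma)\geq0$$
for every finite family $\sigma$ in $G(S)$, indexed by a set $O$ disjoint from $I$, and every $L\in\cL_n(O\cup I)$ with $L_{II}$ invertible. This is the $k$-point counterpart of \eqref{pleq}.

\begin{proposition}\label{P}
Let $G(S)\neq\emptyset$, $n\geq2$ and $k\geq1$.
\begin{itemize}
\item[(i)] If $S$ is $N(n,k)$-monotone, then $S$ has property $(P_{n,k})$.
\item[(ii)] $S$ has property $(P_{n,1})$ if and only if $S$ is $n$-monotone and $p\leq F_{S,n}^*$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Combine Proposition \ref{schur} with \eqref{crit}.

(ii) Let $I=\{\iota\}$. If $\gamma$ is a cycle in $O$ and $o\in O$, then $(L_\gamma+L_{(o,\iota)})/I=L_\gamma$. So $(P_{n,1})$ implies $n$-monotonicity, and we may assume that $S$ is $n$-monotone. A cycle $\gamma$ avoiding $\iota$ then contributes to $E(L/I;\sigma)$ a nonnegative multiple of $E(L_\gamma;\sigma)\geq0$. By homogeneity, $(P_{n,1})$ has to be tested only on convex combinations $L$ of matrices $L_\gamma$, where $\gamma$ passes through $\iota$ and has length at most $n$.

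As $\gamma$ runs through these cycles and $\sigma$ varies, the functions $z=(x,x^*)\mapsto\langle x^*,x\rangle-E(L_\gamma;\sigma,z)$ are exactly the affine functions in \eqref{fitz}. For a convex combination $L$ we have $L_{II}=1$, so \eqref{sq} gives
$$\langle x^*,x\rangle-E(L;\sigma,z)=\langle a^*,x\rangle+\langle x^*,a\rangle-c,\qquad c=\langle a^*,a\rangle+E(L/I;\sigma).$$
These functions form a convex set with supremum $F_{S,n}$, and $F_{S,n}$ is proper because $F_{S,n}(x,x^*)\leq\langle x^*,x\rangle$ on $G(S)$. By the biconjugate theorem (see \cite[Section 2.3]{zal}) and reflexivity, the epigraph of $F_{S,n}^*$ is the norm closure of the set of all triples $(a^*,a,c')$ with $(a^*,a,c)$ as above and $c'\geq c$. Since $p$ is continuous, $p\leq F_{S,n}^*$ holds if and only if $c\geq\langle a^*,a\rangle$ for all such $L$ and $\sigma$. This is $(P_{n,1})$.
\end{proof}

We close this section with an extension result for finite sets. As in the classical proofs of the Debrunner--Flor theorem, we use a fixed point argument. Its form is that of the Hartman--Stampacchia lemma \cite{hs}.

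\begin{proposition}\label{finite}
Let $S$ have property $(P_{n,k})$. Let $\sigma=(s_v,s_v^*)_{v\in O}$ be a nonempty finite family in $G(S)$, let $D=\co\{s_v:v\in O\}$, and let $\varphi_1,\dots,\varphi_k:D^k\to X^*$ be continuous. Then there is $x\in D^k$ such that
$$\{(s_v,s_v^*):v\in O\}\cup\{(x_i,\varphi_i(x)):1\leq i\leq k\}$$
is $n$-monotone.
\end{proposition}

\begin{proof}
Write $z(x)=(x_i,\varphi_i(x))_{i\in I}$. Let $\Gamma$ be the set of cycles of length at most $n$ in $O\cup I$, and let $\Delta$ be the unit simplex in $\mathbb R^\Gamma$. Fix $o\in O$ and $\varepsilon>0$, and put $L_0=\sum_{i\in I}L_{(o,i)}$, so that $(L_0)_{II}=\Id$. For $t\in\Delta$ the matrix
$$L^t=\sum_{\gamma\in\Gamma}t_\gamma(L_\gamma+\varepsilon L_0)$$
belongs to $\cL_n(O\cup I)$. Its block $L^t_{II}$ is strictly diagonally dominant, hence invertible. The first component $a(t)\in D^k$ of the center of $\sigma$ with respect to $L^t$ depends continuously on $t$. So do the numbers
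$$g_\gamma(t)=E\big(L_\gamma+\varepsilon L_0;\sigma,z(a(t))\big),\qquad\gamma\in\Gamma.$$
By \eqref{sq} and $(P_{n,k})$,
$$\sum_{\gamma}t_\gamma g_\gamma(t)=E(L^t/I;\sigma)\geq0\qquad\forall t\in\Delta.$$
By Brouwer's theorem, some $t\in\Delta$ is the Euclidean projection of $t-g(t)$ onto $\Delta$. For this $t$ we have $\sum_\gamma(t'_\gamma-t_\gamma)g_\gamma(t)\geq0$ for all $t'\in\Delta$. Taking for $t'$ the vertices of $\Delta$, we get $g_\gamma(t)\geq0$ for all $\gamma$.

We have found $x^\varepsilon=a(t)\in D^k$ with $E(L_\gamma+\varepsilon L_0;\sigma,z(x^\varepsilon))\geq0$ for all $\gamma\in\Gamma$. Since $D^k$ is compact, these points have a cluster point $x$ as $\varepsilon\downarrow0$. Then $E(L_\gamma;\sigma,z(x))\geq0$ for all $\gamma\in\Gamma$, and \eqref{crit} applies.
\end{proof}

\section{Extension results}

In this section $n\geq2$ and $k\geq1$ are integers. The following is the main result.

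\begin{theorem}\label{main}
Let $S:X\rightrightarrows X^*$ have nonempty graph, and let $B:X\to X^*$ be linear, continuous and $\min\{n,k+1\}$-monotone. Suppose that $B$ is strongly coercive or that $D(S)$ is bounded. Consider the statements:
\begin{itemize}
\item[(a)] $S$ is $\big((k+1)(n-2)+2\big)$-monotone;
\item[(b)] $S$ has property $(P_{n,k})$;
\item[(c)] for all $w_1^*,\dots,w_k^*\in X^*$ there exist $x_1,\dots,x_k\in\cl\co D(S)$ such that
$$G(S)\cup\{(x_1,w_1^*-Bx_1),\dots,(x_k,w_k^*-Bx_k)\}$$
is $n$-monotone.
\end{itemize}
Then (a) $\Rightarrow$ (b) $\Leftrightarrow$ (c).
\end{theorem}

\begin{proof}
The implication (a) $\Rightarrow$ (b) is Proposition \ref{P}(i). For the other two we first show that, for every finite $O$ and every $L\in\cL_n(O\cup I)$,
\begin{equation}\label{psd}q_L(y):=\sum_{i,j\in I}L_{ij}\langle By_i,y_j\rangle\geq0\qquad\forall y\in X^k.\end{equation}
The set $\{(0,0)\}\cup\{(y_i,By_i):i\in I\}$ lies in $G(B)$ and has at most $k+1$ elements. Its cycles thus have length at most $k+1$, and the assumption on $B$ makes it $n$-monotone. Now apply \eqref{crit} to the family that equals $(0,0)$ on $O$ and $(y_i,By_i)$ at $i\in I$. This gives \eqref{psd}.

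(b) $\Rightarrow$ (c). Put $C=\cl\co D(S)$ and $\varphi_i(x)=w_i^*-Bx_i$ for $x\in C^k$. Let $\gamma$ be a cycle of length at most $n$ in the disjoint union of $G(S)$ and $I$. Denote by $h_\gamma(x)$ the sum in \eqref{cyc} along $\gamma$, where the index $i\in I$ stands for the point $(x_i,\varphi_i(x))$. We have to find $x\in C^k$ with $h_\gamma(x)\geq0$ for all such $\gamma$.

The function $h_\gamma+q_{L_\gamma}$ is affine and continuous. By \eqref{psd} the continuous quadratic form $q_{L_\gamma}$ is nonnegative, hence convex and weakly lower semicontinuous. So $h_\gamma$ is weakly upper semicontinuous.

Fix $(s_0,s_0^*)\in G(S)$. The inequalities $h_\gamma\geq0$ for the cycles of length two joining this point to $I$ define the set
\begin{equation}\label{K}K=\{x\in C^k:\langle\varphi_i(x)-s_0^*,x_i-s_0\rangle\geq0,\ i=1,\dots,k\}.\end{equation}
This set is bounded. That is clear if $D(S)$ is bounded. Otherwise it follows from strong coercivity, since on $K$ we have $\langle Bx_i,x_i\rangle\leq c(1+\|x_i\|)$ for some constant $c$. As $X$ is reflexive, $K$ is weakly compact, and the sets $K_\gamma=\{x\in K:h_\gamma(x)\geq0\}$ are weakly closed.

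Given finitely many cycles, apply Proposition \ref{finite} to the family consisting of $(s_0,s_0^*)$ and the points of $G(S)$ lying on them. We obtain a common point of the corresponding sets $K_\gamma$. By compactness, all the sets $K_\gamma$ have a common point, which proves (c).

(c) $\Rightarrow$ (b). Let $\sigma$ and $L$ be as in the definition of $(P_{n,k})$, and let $(a,a^*)$ be the center of $\sigma$. Apply (c) with $w_i^*=a_i^*+Ba_i$, and put $x_i^*=w_i^*-Bx_i$. Then $x_i^*-a_i^*=-B(x_i-a_i)$. By \eqref{crit}, \eqref{sq} and \eqref{psd}, the family $z=(x_i,x_i^*)_{i\in I}$ satisfies
$$0\leq E(L;\sigma,z)=E(L/I;\sigma)-q_L(x-a)\leq E(L/I;\sigma).$$
\end{proof}

\begin{remark}\rm
(i) For $k=1$ the order condition on $B$ is monotonicity. By Proposition \ref{P}(ii), the implication (b) $\Rightarrow$ (c) then contains \cite[Theorem 4]{bc} and \cite[Theorem 3.2]{bw}. The converse implication shows that their hypothesis \eqref{pleq} is necessary. For $k=1$ and bounded $D(S)$, the implication (b) $\Rightarrow$ (c) also follows from \cite[Theorem 6]{bc}.

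(ii) A symmetric monotone $B$ is the gradient of the convex function $x\mapsto\frac12\langle Bx,x\rangle$, so it is $m$-monotone for every $m$. In particular, the identity on a Hilbert space is admissible for all $n$ and $k$. In that case (c) extends the resolvent $(\Id+S)^{-1}$ to any $k$ prescribed points.
\end{remark}

In the proof of (b) $\Rightarrow$ (c), the form of the maps $\varphi_i$ served only to make them continuous, the functions $h_\gamma$ weakly upper semicontinuous and the set $K$ bounded. We can therefore replace the constants $w_i^*$ by nonlinear maps, each of which may depend on all the new points.

\begin{theorem}\label{nonlinear}
Let $S$ have nonempty graph and property $(P_{n,k})$, and put $C=\cl\co D(S)$. Let $B:X\to X^*$ be linear, continuous and $\min\{n,k+1\}$-monotone. Let $W_1,\dots,W_k:C^k\to X^*$ be weak-to-norm continuous on bounded sets, and put $\varphi_i(x)=W_i(x)-Bx_i$. Suppose that the set \eqref{K} is bounded for some $(s_0,s_0^*)\in G(S)$. Then there exists $x\in C^k$ such that $G(S)\cup\{(x_i,\varphi_i(x)):1\leq i\leq k\}$ is $n$-monotone.
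\end{theorem}

\begin{proof}
Define $h_\gamma$ as before. Now $h_\gamma+q_{L_\gamma}$ is the sum of a continuous affine function and of finitely many terms $\pm\langle W_i(x),x_j\rangle$ and $-\langle W_i(x),s\rangle$ with $s\in D(S)$. All of them are weakly continuous on bounded sets. By \eqref{psd}, $h_\gamma$ is weakly upper semicontinuous on the intersection of $C^k$ with a closed ball containing $K$, and this intersection is weakly compact. Thus the sets $K_\gamma$ are again weakly compact. They have the finite intersection property by Proposition \ref{finite}.
\end{proof}

\begin{remark}\label{cases}\rm
(i) If $C$ is norm compact, we may take $B=0$ and arbitrary continuous maps $W_i$. This is a $k$-point Debrunner--Flor theorem for $N(n,k)$-monotone operators.

(ii) Let $B$ be linear, continuous, monotone and strongly coercive, and suppose that $B-B^*$ is compact. Apply Theorem \ref{nonlinear} to the symmetric part of $B$, with $W_i(x)=w_i^*-\frac12(B-B^*)x_i$. It follows that (a) $\Rightarrow$ (b) $\Rightarrow$ (c) in Theorem \ref{main} holds for this $B$ and all $k$. In finite dimensions this covers every $B$ admitted in \cite[Theorem 4]{bc}.
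\end{remark}

Next we show that the order in (a) cannot be lowered. For $n=3$, $k=1$ and $B=\Id$ in the plane, this also follows from the examples in \cite{bbbrw,bw2}.

Let $I=\{\iota_1,\dots,\iota_r\}$. A \emph{chain with $r$ joints} is a sequence $\gamma_0,\dots,\gamma_r$ of cycles of length at most $n$ in $O\cup I$ with the following two properties. First, $\iota_j$ lies on $\gamma_{j-1}$ and $\gamma_j$ and on no other of these cycles. Second, the arcs with both ends in $I$ are precisely the arcs $(\iota_{j+1},\iota_j)$ of $\gamma_j$, $1\leq j<r$. The \emph{matrix of the chain} is $L=\sum_jL_{\gamma_j}$. Its block $L_{II}$ has the entries $2$ on the diagonal, $-1$ directly below it and $0$ elsewhere. Hence
\begin{equation}\label{inv}(L_{II}^{-1})_{ij}=2^{j-i-1}\ \mbox{ for }i\geq j,\qquad(L_{II}^{-1})_{ij}=0\ \mbox{ for }i<j.\end{equation}
A chain with no joints is a single cycle in $O$.

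\begin{theorem}\label{sharp}
Let $\dim X\geq2$, $n\geq3$ and $N=N(n,k)$. There is an $(N-1)$-monotone operator $S$, whose graph has $N$ points, that fails $(P_{n,k})$. For every linear, continuous and $\min\{n,k+1\}$-monotone $B$ there are $w_1^*,\dots,w_k^*\in X^*$ such that $G(S)\cup\{(x_i,w_i^*-Bx_i):1\leq i\leq k\}$ is $n$-monotone for no $x\in X^k$.
\end{theorem}

\begin{proof}
Choose $b_1,b_2\in X$ and $b_1^*,b_2^*\in X^*$ with $\langle b_i^*,b_j\rangle=\delta_{ij}$ (the Kronecker symbol). Put $R=2^kN$ and $O=\{1,\dots,N\}$. Let $G(S)$ consist of the members of the family $\sigma$ given by
$$s_u=R^ub_1+\delta_{u1}b_2,\qquad s_u^*=-\frac{R^{-u}}{R-1}\,b_1^*+R\,\delta_{uN}b_2^*\qquad(u\in O).$$
Then
$$c(u,v):=\langle s_u^*,s_u-s_v\rangle=\frac{R^{v-u}-1}{R-1}-R\,\delta_{uN}\delta_{v1}.$$

Consider a cycle in $O$ of length at most $N-1$. The product of the numbers $R^{v-u}$ over its arcs $(u,v)$ is $1$. If $(N,1)$ is not one of its arcs, the sum of $c$ along the cycle is therefore nonnegative, by the inequality between the arithmetic and geometric means. If $(N,1)$ is one of its arcs, then the cycle leads from $1$ to $N$ in at most $N-2$ steps, so it has an arc with $v-u\geq2$. On that arc the fraction above is at least $R+1$, and on every arc it is at least $-1/(R-1)$. The sum is thus at least
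$$(R+1)-\frac{N}{R-1}-R\geq0.$$
Hence $S$ is $(N-1)$-monotone.

Put $m_j=j(n-2)+1$, and let $\iota_0$ and $\iota_{k+1}$ denote the elements $1$ and $N$ of $O$. Since $n\geq3$, the cycles
$$\gamma_j=(\iota_j,\,m_j+1,\dots,m_{j+1},\,\iota_{j+1}),\qquad j=0,\dots,k,$$
which have length $n$, form a chain with $k$ joints. Let $L$ be its matrix and $M=L/I$, which is Eulerian by Proposition \ref{schur}. We claim that
\begin{equation}\label{M}M_{uv}=0\ \mbox{ for }v\geq u+2,\qquad M_{N1}=-2^{-k},\qquad -M_{u,u+1}\leq1.\end{equation}
The arcs of the chain inside $O$ have the form $(u,u+1)$. The arcs from $O$ to $I$ are $(m_i,\iota_i)$, $1\leq i\leq k$, and $(N,\iota_k)$. Those from $I$ to $O$ are $(\iota_j,m_j+1)$, $1\leq j\leq k$, and $(\iota_1,1)$. By \eqref{inv}, the $(u,v)$ entry of the nonnegative matrix $L_{OI}L_{II}^{-1}L_{IO}$ can be nonzero only if $u\geq m_i\geq m_j\geq v-1$ for some $i\geq j$. Its $(N,1)$ entry is $(L_{II}^{-1})_{k1}=2^{-k}$. This proves the first two claims. Each element of $O$ lies on exactly one cycle of the chain, so the diagonal entries of $L_{OO}$ equal $1$. Thus $-M_{u,u+1}\leq M_{uu}\leq1$, which is the third claim.

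We have $c(u,u+1)=1$, $c(N,1)\leq-R$ and $c(u,v)\leq0$ for $v<u$. Since the row sums of $M$ vanish, \eqref{M} gives
\begin{equation}\label{neg}E(L/I;\sigma)=\sum_{u\neq v}(-M_{uv})\,c(u,v)\leq(N-1)-2^{-k}R=-1.\end{equation}
So $(P_{n,k})$ fails. The last assertion follows from the proof of (c) $\Rightarrow$ (b) in Theorem \ref{main}, where the condition $x_i\in\cl\co D(S)$ was not used.
\end{proof}

Finally, we show that Theorem \ref{main} cannot be reached by choosing each point without knowledge of the later vectors $w_i^*$. Fix $n$ and a linear, continuous, monotone and strongly coercive $B$. Let $\cS_0$ be the class of $n$-monotone subsets of $X\times X^*$. For $k\geq1$, let $\cS_k$ be the class of sets $G$ such that for every $w^*\in X^*$ there is $x\in X$ with $G\cup\{(x,w^*-Bx)\}\in\cS_{k-1}$.

\begin{theorem}\label{successive}
Every nonempty $\big(2^k(n-2)+2\big)$-monotone set belongs to $\cS_k$. If $\dim X\geq2$ and $n\geq3$, then some nonempty $\big(2^k(n-2)+1\big)$-monotone set does not.
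\end{theorem}

\begin{proof}
The numbers $n_j=2^j(n-2)+2$ satisfy $n_j=N(n_{j-1},1)$. So the first assertion follows from $k$ applications of Theorem \ref{main}, with one new point each time.

For the second we prove the following claim by induction on $k\geq0$: if $L$ is the matrix of a chain with $2^k-1$ joints and $\sigma$ is a family in $G$ with $E(L/I;\sigma)<0$, then $G\notin\cS_k$. In view of \eqref{neg}, the example of Theorem \ref{sharp} with $2^k-1$ in place of $k$ then completes the proof.

For $k=0$ the claim follows from \eqref{crit}. Let $k\geq1$ and $m=2^{k-1}$, and let $(a,a^*)$ be the center of $\sigma$. Put $w^*=a_m^*+Ba_m$. Take any $x_m\in X$, and set $z_m=(x_m,w^*-Bx_m)$ and $y=x_m-a_m$. Complete $z_m$ to a family $z$ indexed by $I$ by setting
$$z_i=(a_i,a_i^*)\ \mbox{ for }i<m,\qquad z_i=(a_i+2^{m-i}y,\,a_i^*)\ \mbox{ for }i>m.$$
The $m$-th component of $L_{II}x+L_{IO}s=L_{II}(x-a)$ is $2y$, and the others vanish. Hence, with $I'=I\setminus\{\iota_m\}$ in place of $I$, the center of $(\sigma,z_m)$ has first component $(x_i)_{i\neq m}$. Applying \eqref{sq} first with $I'$ and then with $I$, we get
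$$E(L/I';\sigma,z_m)=E(L;\sigma,z)=E(L/I;\sigma)-2\langle By,y\rangle<0.$$

With $O\cup\{\iota_m\}$ in place of $O$, the sequences $\gamma_0,\dots,\gamma_{m-1}$ and $\gamma_m,\dots,\gamma_{2m-1}$ are chains with $2^{k-1}-1$ joints each. Denote their matrices by $L^-,L^+$ and their sets of joints by $I^-,I^+$. Neither chain visits a joint of the other, so $L/I'=L^-/I^-+L^+/I^+$. One of the two numbers $E(L^\pm/I^\pm;\sigma,z_m)$ is therefore negative. By the induction hypothesis, $G\cup\{z_m\}\notin\cS_{k-1}$. Since $x_m$ was arbitrary, $G\notin\cS_k$.
\end{proof}

\section{Conclusions and further research}

The extension theorem of Bo\c{t} and Csetnek is the case $k=1$ of a theorem on $k$ new points, for which $(P_{n,k})$ is the exact hypothesis. For $n\geq3$ and $\dim X\geq2$, the least order of cyclic monotonicity that guarantees it is $(k+1)(n-2)+2$. For successive extension the least order is $2^k(n-2)+2$. For instance, a $3$-monotone extension by ten points requires the order $13$ if the points are chosen together, and the order $1026$ if they are chosen one at a time.

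One case remains open. Suppose that $X$ is infinite-dimensional, $n\geq3$ and $k\geq2$, and that the linear, continuous, monotone and strongly coercive operator $B$ is not a compact perturbation of a $\min\{n,k+1\}$-monotone one. Proposition \ref{finite} still applies to every finite part of an $N(n,k)$-monotone graph, but without \eqref{psd} our passage to the weak limit is not justified. We do not know whether the order $N(n,k)$ suffices for every such $B$.

\end{document}
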